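\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title[An integral test for price movement]{An integral test for the movement of prices under tax changes in a class of price equilibrium models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Hai, Muu and Quy regularize a two-sector price equilibrium model by selecting the equilibrium nearest to a guessed price. We ask how far prices must move in this model when the taxes change. For exact equilibria there is no bound. Every convex-valued correspondence with compact graph occurs as a response of prices to taxes, and with three commodities every selection can be discontinuous almost everywhere in an open set of taxes. If an imbalance $\eps$ is tolerated, the least total price movement $L(\eps)$ along a tax path satisfies $\int_0^\infty L(\eps)\eps^{-1/2}d\eps<\infty$. Conversely, every nonincreasing function passing this test is a lower bound for $L$, near zero, in some model. The upper bound comes from a regularization algorithm that moves the guessed price and does not use future taxes. For $n$ commodities the best constant in it is of order $n^{3/4}$, up to a logarithmic factor.}

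\section{Introduction}

We work with the model of Hai, Muu and Quy \cite{HMQ}, in which the supply and the demand for $n$ commodities solve two strongly convex programs depending on a price $p$ in a closed convex set $P$. The model may have many equilibrium prices. To remove this ill-posedness, the authors of \cite{HMQ} compute, by bilevel optimization, the equilibrium nearest to a guessed price $p^0$. This gives uniqueness, but well-posedness also requires stability with respect to the data. One of the data is the tax paid by the second sector. So it is natural to ask: \emph{when the taxes change gradually, how far must prices move to keep the market in equilibrium, or nearly so?}

We first show that exact equilibrium prices can respond to taxes in an arbitrary way, so that neither the nearest-point rule nor any other rule makes the model well-posed. This happens with quadratic costs, a polytope of strategies and a rectangle of prices, as in the experiments of \cite{HMQ}, once the utility is allowed to be concave instead of linear. The result is in the spirit of those of Debreu \cite{De} and Mas-Colell \cite{MC} for exchange economies, although the excess supply here is monotone. Its closest predecessors are two inverse theorems. Komiya \cite{Kom} realized upper semicontinuous correspondences with compact convex values as solution maps of quasiconcave programs. Baes, Diehl and Necoara \cite{BDN} realized continuous functions as solution maps of jointly convex programs, and our construction starts from a dual form of their idea.

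Our main result is quantitative. Let the unit taxes run along a path of length $\ell$, let the nearest equilibrium stay within distance $R$ of $p^0$, and let $\mu$ be the modulus of strong convexity of the tax function. Denote by $L(\eps)$ the least length of a price path along which the imbalance never exceeds $\eps$. We prove that, with an absolute constant $C$,
\begin{equation}\label{main}
\int_0^\infty \frac{L(\eps)}{\sqrt\eps}\,d\eps\le C\,\big(n\ln(n+1)\big)^{3/4}\,\ell\sqrt{R/\mu}.
\end{equation}
We also show that the convergence of this integral is the exact limit on the growth of $L$, and that the exponent $3/4$ of $n$ cannot be lowered. For example, for each $\delta>0$ some model needs a movement of at least $\eps^{-1/2}/\ln^{1+\delta}(1/\eps)$ for all small $\eps$, while for $\delta=0$ no model does.

The sensitivity bounds for variational inequalities and time-varying programs in, e.g., \cite{Da,DCG,SHD} rest on strong monotonicity or contractivity, which the excess supply lacks. Applied to its Tikhonov regularization, bounds of this kind give $L(\eps)=O(1/\eps)$. An elementary use of co-coercivity improves this to $O(\eps^{-1/2})$, which is sharp when the model may depend on $\eps$ but does not give \eqref{main}. Recent work without strong convexity \cite{KMT} estimates gaps in function values rather than the necessary movement. We know of no earlier result like \eqref{main}.

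Our proof uses the chasing of nested convex sets \cite{FL,ABC,BKL,Opt}. Those papers bound the sum of the lengths of the moves. We need the sum of their square roots, which such bounds do not control.

Section 2 recalls two known lemmas. Section 3 presents the model and determines how its exact equilibria can depend on taxes. In Section 4 we give the algorithm and prove \eqref{main}. The last section contains the matching lower bounds.

\section{Preliminaries}

The norm is Euclidean, $B(z,a)$ is the closed ball with center $z$ and radius $a$, $N_P(p)$ is the normal cone of $P$ at $p$, and $\one$ is a vector of ones. A function $g$ is $\mu$-strongly convex if $g-\frac\mu2\|\cdot\|^2$ is convex. We use freely that the subdifferential of the maximum of a compact family of affine functions is the convex hull of the gradients of the active ones.

\begin{lemma}\label{conj}{\rm(\cite{BC}, Theorem 18.15)}
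If $g$ is proper, lower semicontinuous and $\mu$-strongly convex, then $g^*(p)=\max_x\{\langle p,x\rangle-g(x)\}$ is convex and differentiable, $\nabla g^*(p)$ is the maximizer, and
$$\langle \nabla g^*(p)-\nabla g^*(p'),p-p'\rangle\ge\mu\|\nabla g^*(p)-\nabla g^*(p')\|^2\quad\forall p,p'.$$
\end{lemma}

\begin{lemma}\label{gauss}
Let $Z$ be a Gaussian vector with covariance $\tau^2\mathrm{Id}$, conditioned to lie in a convex set with nonempty interior.

{\rm(i) \cite{LV}} Every closed half-space containing $\mathbb EZ$ has probability at least $1/\mathrm e$.

{\rm(ii) \cite{BL}} For every unit vector $l$, the variance of $\langle l,Z\rangle$ is at most $\tau^2$.
\end{lemma}

\section{The model}

Let $X\subseteq\R^n_+$ and $P\subseteq\R^n$ be nonempty closed convex sets. Let $u$ be a concave utility with $Y:=\{x\in X:u(x)\ge M\}\ne\emptyset$. As in \cite{HMQ}, the cost $c$ and the tax $t$ are differentiable and strongly convex, all three functions being defined on an open convex set containing $X$. We write $\mu$ for the modulus of $t$. The supply and the demand are
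$$S(p):=\argmax_{x\in X}\{\langle p,x\rangle-c(x)\},\qquad D(p):=\argmin_{x\in Y}\{\langle p,x\rangle+t(x)\}.$$
Changing the unit taxes by $v\in\R^n$ replaces $t(x)$ by $t(x)+\langle v,x\rangle$, and the excess supply becomes $F_v(p):=S(p)-D(p+v)$. The \emph{imbalance} at $p\in P$ is
$$r_v(p):=\dist\big(0,F_v(p)+N_P(p)\big).$$
For a rectangle $P$, this is the norm of the excess supply after discarding surpluses at price floors and shortages at price ceilings. We call $p$ an \emph{$\eps$-equilibrium} if $r_v(p)\le\eps$. The equilibrium set is $E(v):=\{p\in P:r_v(p)=0\}$, and the bilevel problem of \cite{HMQ} asks for its point nearest to $p^0$.

By Lemma \ref{conj}, $S$ is monotone and
\begin{equation}\label{coco}
\langle D(q)-D(q'),q-q'\rangle\le-\mu\|D(q)-D(q')\|^2 .
\end{equation}
Hence $D$ is $1/\mu$-Lipschitz, and $D(p+v)$ is the same for all $p\in E(v)$. Moreover,
$$\Phi_v(p):=\max_{x\in X}\{\langle p,x\rangle-c(x)\}-\min_{x\in Y}\{\langle p+v,x\rangle+t(x)\}$$
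is convex in $(v,p)$, with partial gradients $-D(p+v)$ and $F_v(p)$. Thus $E(v)=\argmin_P\Phi_v$, and $E$ has convex values and closed graph. We now show that, when some commodities are taxed, the prices of others obey no further law. The following lemma takes care of the first sector.

\begin{lemma}\label{supply}
Let $P,Z\subset(0,\infty)^n$ be compact, and fix positive values for all coordinates of a vector $x^s$ except the first. If the first is large enough, there are a polytope $X=\{x\ge0:Ax\le b\}$, where $A,b$ have positive entries, and a cost $c(x)=\gamma\|x\|^2$ such that $Z\subset\operatorname{int}X$ and $S(p)=x^s$ for all $p\in P$.
\end{lemma}

{\bf Proof.} Take $A=\mathrm{Id}+\beta\one\one^T$ with $\beta>0$ so small that $A^{-1}p>0$ on $P$, and put $b=Ax^s$. If the first coordinate of $x^s$ is large, then $Ax<b$ on $Z$. For small $\gamma>0$ we have $A^{-1}(p-2\gamma x^s)>0$ on $P$, so $p-\nabla c(x^s)\in N_X(x^s)$. \hfill$\Box$

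\medskip
In the next theorem $n=1+m_1+m_2$, and vectors are written in blocks as $x=(x_0,x_1,x_2)\in\R\times\R^{m_1}\times\R^{m_2}$.

\begin{theorem}\label{univ}
Let $W\subset\R^{m_1}$ be nonempty and compact. Let $\Gamma$ assign to each $w\in W$ a nonempty convex subset of $(0,\infty)^{m_2}$, and suppose that its graph $G$ is compact. There is a model, with $P$ a rectangle, $X$ and $c$ as in Lemma \ref{supply} and $t(x)=\frac12\|x\|^2$, in which the following holds for all $w\in W$ and $v=(0,w,0)$.

{\rm(i)} $E(v)=\{(1,\one)\}\times\Gamma(w)$.

{\rm(ii)} If $p$ is an $\eps$-equilibrium with $0\le\eps<1$, then
$$w=\tfrac12(\xi+\bar\omega),\qquad p_2=\bar y-2\zeta$$
for some $\xi\in\R^{m_1}$, some $\zeta\in\R^{m_2}$ with $\|\zeta\|\le\eps$, and some $(\bar\omega,\bar y)\in\conv\mathcal A(\xi,\zeta)$, where
$$\mathcal A(\xi,\zeta):=\argmin_{(\omega,y)\in G}\big\{\|\omega-\xi\|^2+16\langle y,\zeta\rangle\big\}.$$
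Moreover, $\|\omega-w\|\le7\sqrt{\Delta\eps}$ for all $(\omega,y)\in\mathcal A(\xi,\zeta)$, where $\Delta$ is the diameter of $\Gamma(W)$.
\end{theorem}

{\bf Proof.} {\it Step 1}. We begin with an auxiliary problem. For $z=(z_1,z_2)\in\R^{m_1}\times\R^{m_2}$ put
$$H(z):=\max_{(\omega,y)\in G}\Big\{-\tfrac12\langle\omega,z_1\rangle-\langle y,z_2\rangle-\tfrac1{16}\|\omega\|^2\Big\}.$$
Completing the square shows that the maximum is attained exactly on $\mathcal A(-4z_1,z_2)$. Let $z(w,q)$ be the minimizer of
\begin{equation}\label{red}
\langle w,z_1\rangle+\langle q,z_2\rangle+\|z\|^2+H(z).
\end{equation}
It is continuous in $(w,q)$, and it is characterized by
\begin{equation}\label{foc}
w+2z_1=\tfrac12\bar\omega,\quad q+2z_2=\bar y\quad\text{for some }(\bar\omega,\bar y)\in\conv\mathcal A(-4z_1,z_2).
\end{equation}

{\it Step 2}. We turn \eqref{red} into a demand problem. Choose a compact rectangle $P_2\subset(0,\infty)^{m_2}$ with $\Gamma(W)$ in its interior, and a vector $\bar x=(\bar x_1,\bar x_2)>0$ such that $\bar x+z(w,q)>0$ on $W\times P_2$. Put
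$$h(z):=H(z)+\tfrac12\|z\|^2-\langle\bar x,z\rangle-\langle\one,z_1\rangle,\qquad \nu(z):=\sqrt{\kappa+2h(z)}.$$
For a large constant $\kappa$, the function $\kappa+2h$ is a maximum of functions $\|z-z'\|^2+\beta$ with $\beta\ge4$. Their square roots are convex, so $\nu$ is convex and $\nu\ge2$. Define
$$u(x):=x_0+2-\nu\big((x_1,x_2)-\bar x\big),\qquad M:=1.$$
Consider minimizing $\langle(1,\one+w,q),x\rangle+\frac12\|x\|^2$ subject only to $u(x)\ge1$. For fixed $z=(x_1,x_2)-\bar x$, the best choice is $x_0=\nu(z)-1$, and then $x_0+\frac12x_0^2=h(z)+\frac12(\kappa-1)$. What remains is \eqref{red} plus a constant. Thus the minimizer is
$$d(w,q):=\big(\nu(z)-1,\ \bar x+z\big),\qquad z=z(w,q).$$

Apply Lemma \ref{supply} to $P:=[1,2]^{1+m_1}\times P_2$ and $Z:=d(W\times P_2)$. We take $x^s_2=\bar x_2$, and let each other coordinate of $x^s$ exceed the corresponding coordinate of every point of $Z$ by at least $n+1$. Since $Z\subset X$, we have $D(1,\one+w,q)=d(w,q)$ on $W\times P_2$. Since $D$ is $1$-Lipschitz, the first $1+m_1$ coordinates of $F_v(p)$ are at least $1$ for all $p\in P$.

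{\it Step 3}. We prove (ii). By the last observation, $r_v(p)<1$ forces $(p_0,p_1)=(1,\one)$. Let $z=z(w,p_2)$, $\xi=-4z_1$ and $\zeta=z_2$. Then \eqref{foc} gives the two identities. The last block of $F_v(p)$ is $-\zeta$, so $\|g-\zeta\|\le\eps$ for some $g\in N_{P_2}(p_2)$. As $\bar y\in P_2$, we have $2\langle g,\zeta\rangle=\langle g,\bar y-p_2\rangle\le0$. Therefore $\|\zeta\|\le\|g-\zeta\|\le\eps$.

Comparing $(\omega,y)\in\mathcal A(\xi,\zeta)$ with a point of $\{w\}\times\Gamma(w)$ gives
$$\|\omega-\xi\|^2\le\|w-\xi\|^2+16\Delta\eps.$$
By convexity this also holds for $\bar\omega$, and $\bar\omega-\xi=2(w-\xi)$. Hence $\|w-\xi\|^2\le\frac{16}3\Delta\eps$ and $\|\omega-\xi\|^2\le\frac{64}3\Delta\eps$. It follows that $\|\omega-w\|\le4\sqrt{3\Delta\eps}\le7\sqrt{\Delta\eps}$.

{\it Step 4}. With $\eps=0$, Step 3 gives the inclusion $\subseteq$ in (i). Conversely, let $q\in\Gamma(w)$. Since $\mathcal A(w,0)=\{w\}\times\Gamma(w)$, the vector $z=(-w/4,0)$ satisfies \eqref{foc}. So the last block of $F_v(1,\one,q)$ vanishes and its other coordinates are positive. Thus $(1,\one,q)\in E(v)$. \hfill$\Box$

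\medskip
The resulting instability need not be confined to exceptional taxes.

\begin{theorem}\label{ae}
There are a model as in Theorem \ref{univ} with $n=3$ and a nonempty open set $U\subset\R^3$ such that every selection $v\mapsto p(v)\in E(v)$ is discontinuous at almost every point of $U$. In particular, this holds for the equilibrium nearest to any $p^0$.
\end{theorem}

{\bf Proof.} {\it Step 1}. Take nonempty closed nowhere dense sets $C_j\subset W=[0,1]$, $j\ge1$, whose measures tend to $1$. Put $\Gamma_j(w)=[-1,1]$ on $C_j$ and $\Gamma_j(w)=\{\sin(1/\dist(w,C_j))\}$ elsewhere. Then $\Gamma:=1+\sum_j4^{-j}\Gamma_j$ has convex values in $[\frac23,\frac43]$, and its graph is closed by a diagonal argument.

Let $w\in\bigcup_iC_i$, and let $j$ be the least index with $w\in C_j$. Near $w$, the earlier terms of the series are continuous functions. The $j$-th term takes both values $\{\pm4^{-j}\}$ arbitrarily close to $w$. The later terms contribute at most $4^{-j}/3$ in absolute value. So every selection of $\Gamma$ is discontinuous at $w$.

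{\it Step 2}. Take the model of Theorem \ref{univ} for this $\Gamma$. Put $z_w=(-w/4,0)$, $\nu_w=\nu(z_w)$ and $d(w)=(\nu_w-1,\bar x+z_w)$. These are smooth in $w$, because $H(z_w)=w^2/16$. Since $\partial\nu=\partial h/\nu$, the supergradients of $u$ at $d(w)$ are the vectors $\nu_w^{-1}\big((1,1+w,y)+d(w)\big)$ with $y\in\Gamma(w)$. As $d(w)\in\operatorname{int}X$ and $u(d(w))=1$, we have $D(q)=d(w)$ if and only if $q+d(w)$ is a nonnegative multiple of one of them. Define
$$\Theta(\lambda,w,\tau):=\Big((\lambda-1)\nu_w,\ \ w+(\lambda-1)\big(1+w+d_1(w)\big),\ \ (\lambda-1)\bar x_2-\tau\Big).$$
Let $v=\Theta(\lambda,w,\tau)$ with $(\lambda,\tau)$ near $(1,0)$. For $p=(1,1,p_2)$, the criterion says that $D(p+v)=d(w)$ if and only if $p_2\in\tau+\lambda\Gamma(w)$. These prices lie in $P$ and are equilibria. Any equilibrium has the same demand $d(w)$, so its first two prices are at their floors. Hence
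$$E\big(\Theta(\lambda,w,\tau)\big)=\{(1,1)\}\times\big(\tau+\lambda\Gamma(w)\big).$$
By Step 1, every selection of $E$ is discontinuous at $\Theta(\lambda,w,\tau)$ whenever $w\in\bigcup_iC_i$. The Jacobian determinant of $\Theta$ at $(1,\frac12,0)$ is $-\nu_{1/2}\ne0$. So $\Theta$ maps a neighborhood of this point diffeomorphically onto an open set $U$ with the required property. \hfill$\Box$

\begin{remark}\rm
(i) Theorems \ref{univ}(i) and \ref{ae} have versions with $P=\R^n_+$. Indeed, the equilibria above avoid the price ceilings, so by convexity removing the ceilings leaves $E(v)$ unchanged. The vector $a$ of floors is then moved to zero by subtracting $\langle a,x\rangle$ from $c$ and adding it to $t$.

(ii) Theorem \ref{ae} needs some restriction on prices. If $x(v)$ minimizes $c+t+\langle v,\cdot\rangle$ on $Y$, then supply and demand at the price $\nabla c(x(v))$ both equal $x(v)$. For $P=\R^n$ this is a continuous selection of $E$.
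\end{remark}

\section{A regularization algorithm with a moving guessed price}

From now on the taxes depend on a time $s\in[0,\ell]$, and we assume the following.

\medskip
(A) The path $s\mapsto v(s)$ is $1$-Lipschitz, and there are $p^0\in P$ and $R>0$ such that $E(v(s))\cap B(p^0,R)\ne\emptyset$ for all $s$.
\medskip

The second condition says that the solution of the bilevel problem stays bounded. It is automatic when $P$ is compact. Let $L(\eps)$ be the infimum of the lengths of the continuous paths $\pi:[0,\ell]\to P$ with $r_{v(s)}(\pi(s))\le\eps$ for all $s$. This function is nonincreasing.

For $p\in P$ put
$$\psi_v(p):=\Phi_v(p)-\inf_P\Phi_v,\qquad\rho_v(p):=\sqrt{2\mu\psi_v(p)}.$$

\begin{lemma}\label{root}
If $E(v)\ne\emptyset$, then $\rho_{v'}(p)\le\rho_v(p)+\|v'-v\|$ for all $p\in P$ and $v'\in\R^n$.
\end{lemma}

{\bf Proof.} Let $p^*\in E(v)$ and $d=D(p^*+v)$. Joint convexity and the equilibrium condition give $\inf_P\Phi_{v'}\ge\Phi_v(p^*)-\langle d,v'-v\rangle$. Thus
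$$g(v'):=\Phi_{v'}(p)-\Phi_v(p^*)+\langle d,v'-v\rangle\ge\psi_{v'}(p)\ge0,\qquad g(v)=\psi_v(p).$$
The gradient of $g$ is $1/\mu$-Lipschitz, so $0\le g(v-\mu\nabla g(v))\le g(v)-\frac\mu2\|\nabla g(v)\|^2$. Consequently
$$g(v')\le g(v)+\sqrt{2g(v)/\mu}\,\|v'-v\|+\frac{\|v'-v\|^2}{2\mu}=\frac{\big(\rho_v(p)+\|v'-v\|\big)^2}{2\mu}.\eqno\Box$$

For a guessed price $y\in\R^n$ and $\sigma>0$, the regularized equilibrium is
$$Q(v,y,\sigma):=\argmin_{p\in P}\Big\{\Phi_v(p)+\frac1{2\sigma}\|p-y\|^2\Big\}.$$

\begin{lemma}\label{prox}
Let $E(v)\neq\emptyset$, $y\in P$ and $q=Q(v,y,\sigma)$. Then

{\rm(i)} $\sigma r_v(q)\le\|q-y\|\le\min\big\{\dist(y,E(v)),\sqrt{\sigma\psi_v(y)}\big\}$;

{\rm(ii)} for all $v'$, $y'$ and $\sigma'>0$,
$$\|Q(v',y',\sigma')-q\|\le\|y'-y\|+|\sigma'-\sigma|\frac{\|q-y\|}\sigma+\frac12\sqrt{\frac{\sigma'}\mu}\,\|v'-v\|.$$
\end{lemma}

{\bf Proof.} (i) The point $q$ is characterized by $(y-q)/\sigma\in F_v(q)+N_P(q)$, which gives the first inequality. Monotonicity gives $\langle y-q,q-p^*\rangle\ge0$ for $p^*\in E(v)$, whence $\|y-q\|\le\|y-p^*\|$. Convexity gives $\psi_v(y)\ge\Phi_v(y)-\Phi_v(q)\ge\|y-q\|^2/\sigma$.

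(ii) By the same characterization, $q=Q(v,\tilde y,\sigma')$ with $\tilde y=q+\frac{\sigma'}\sigma(y-q)$. Since $Q$ is nonexpansive in its second argument, the first two terms bound the distance from $q$ to $q'':=Q(v,y',\sigma')$. Put $q'=Q(v',y',\sigma')$ and $d=D(q'+v')-D(q''+v)$. The monotonicity of $S+N_P$ and \eqref{coco} yield
$$\frac{\|q'-q''\|^2}{\sigma'}\le\langle d,q'-q''\rangle\le-\mu\|d\|^2-\langle d,v'-v\rangle\le\frac{\|v'-v\|^2}{4\mu}.\eqno\Box$$

The next lemma tells us how to move the guessed price. Its first step uses the Gaussian centroid cuts of \cite{BKL}. A recursion on much smaller sets, organized by dimension rather than by scale, appears in \cite{ABC}.

\begin{lemma}\label{chase}
There is a rule that, for any nonempty compact convex sets $B(p^0,R)\supseteq K_0\supseteq K_1\supseteq\cdots$, selects points $y_j\in K_j$, with $y_j$ depending only on $K_0,\dots,K_j$, such that
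$$\sum_{j\ge1}\|y_j-y_{j-1}\|^{1/2}\le222\,\big(n\ln(n+1)\big)^{3/4}\sqrt R.$$
\end{lemma}

{\bf Proof.} Put $\theta=(n+1)^{-16}$ and $\Lambda=n\ln(1/\theta)$. Then $\Lambda\ge2n$, $8\Lambda\sqrt\theta\le\frac12$ and $4\theta\le\Lambda^{-1/2}$.

{\it Step 1}. We describe a \emph{tracker} with center $z$ and radius $a$. It receives decreasing nonempty compact convex sets $K\subseteq B(z,a)$ and holds a point within distance $\theta a$ of the current one. Let $\mathcal N$ be the Gaussian measure with mean $z$ and covariance $(a^2/\Lambda)\mathrm{Id}$. The tracker keeps a convex set $\Omega\supseteq K+B(0,\theta a)$, initially $\R^n$, and holds the mean $y$ of $\mathcal N$ conditioned on $\Omega$. As long as $\dist(y,K)>\theta a$, it makes a \emph{cut}: it intersects $\Omega$ with a closed half-space that contains $K+B(0,\theta a)$ and has $y$ on its boundary, and it updates $y$.

By Lemma \ref{gauss}(i), a cut multiplies $\mathcal N(\Omega)$ by a factor in $[1/\mathrm e,1-1/\mathrm e]$. By Lemma \ref{gauss}(ii) and the Cauchy--Schwarz inequality, it therefore moves $y$ by at most $a\sqrt{\mathrm e/\Lambda}\le2a/\sqrt\Lambda$.

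Markov's inequality gives $\mathcal N(B(z,a))\ge\frac12$, and on $B(z,2a)$ the density of $\mathcal N$ is at least $\mathrm e^{-2\Lambda}$ times its maximum. The set $\Omega$ always contains a ball of radius $\theta a$ inside $B(z,2a)$. Hence $\mathcal N(\Omega)\ge\frac12\mathrm e^{-2\Lambda}\theta^n=\frac12\mathrm e^{-3\Lambda}$. Since $1-1/\mathrm e\le\mathrm e^{-0.45}$, a tracker makes at most $(3\Lambda+\ln2)/0.45\le8\Lambda-1$ cuts in all.

{\it Step 2}. We use one tracker at each scale $a_k=R\theta^k$. Put $y^0_j=p^0$. For $k\ge1$, the tracker of level $k$ has center $y^{k-1}_j$ and radius $a_{k-1}$. It is started afresh at $j=0$ and whenever $y^{k-1}_j\ne y^{k-1}_{j-1}$. It receives $K_j\cap B(y_j^{k-1},a_{k-1})$, and $y^k_j$ is the point it holds after its cuts. By induction on $k$, these sets are nonempty and
$$\dist(y^k_j,K_j)\le a_k,\qquad\|y^k_j-y^{k-1}_j\|\le a_{k-1}+a_k.$$
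So $y_j:=\lim_ky_j^k$ exists, belongs to $K_j$ and satisfies $\|y_j-y_j^k\|\le2a_k$.

{\it Step 3}. Between two starts a tracker holds at most $8\Lambda$ successive points. By induction, level $k$ is started at most $(8\Lambda)^{k-1}$ times and makes at most $(8\Lambda)^k$ cuts. Suppose that $y_j\ne y_{j-1}$, and let $k$ be the least level with $y^k_j\ne y^k_{j-1}$. This level is not restarted at time $j$, so it makes $i\ge1$ cuts at that time, and
$$\|y_j-y_{j-1}\|\le2ia_{k-1}/\sqrt\Lambda+4a_k\le3ia_{k-1}/\sqrt\Lambda.$$
Using $\sqrt i\le i$, we obtain
$$\sum_{j\ge1}\|y_j-y_{j-1}\|^{1/2}\le\sum_{k\ge1}(8\Lambda)^k\big(3R\theta^{k-1}\big)^{1/2}\Lambda^{-1/4}\le16\sqrt3\,\Lambda^{3/4}\sqrt R.$$
Since $\Lambda=16n\ln(n+1)$, the lemma follows. \hfill$\Box$

\medskip
Consider the dyadic subintervals $I=[s_I,s_I+|I|]$ of $[0,\ell]$, and write $I'$ for the parent of $I$. Put
$$K_I:=\{p\in P\cap B(p^0,R):\ \rho_{v(s_I)}(p)\le|I|\}.$$
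This set is compact and convex, and it is nonempty by (A). Since $|s_I-s_{I'}|\le|I|$, Lemma \ref{root} gives $K_I\subseteq K_{I'}$. Let $y_I\in K_I$ be the point selected by Lemma \ref{chase} along the chain of intervals from $[0,\ell]$ down to $I$. Put $a_{[0,\ell]}:=R$, and $a_I:=\|y_I-y_{I'}\|$ for the other intervals.

The algorithm refines its guess from an interval to its halves until this would cost more than keeping the old guess.

\medskip
ALGORITHM

{\it Initialization}. Given $\eps>0$, let $\eta$ be the largest of the numbers $2^{-J}\ell$, $J\ge1$, with $\eta\le\mu\eps R/\ell$. Call a dyadic interval $I\ne[0,\ell]$ \emph{stopped} if $|I|=\eta$ or $a_I>|I|^2/(\mu\eps)$. The maximal stopped intervals have length at least $\eta$ and partition $[0,\ell]$. Denote them by $I_1,I_2,\dots$ from left to right.

{\bf Iteration} $k=1,2,\dots$ Put
$$y^k:=y_{I_k'},\qquad b_k:=\frac{25|I_k|^2}{2\mu},$$
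with $(y^0,b_0):=(y^1,b_1)$. During the first $\eta$ units of time in $I_k$, let $(y(s),b(s))$ pass affinely from $(y^{k-1},b_{k-1})$ to $(y^k,b_k)$. Keep it constant on the rest of $I_k$. At time $s\in I_k$ announce the price
$$\pi_\eps(s):=Q\big(v(s),\,y(s),\,b(s)/\eps^2\big).$$

The dyadic intervals containing $[s_{I_k},s_{I_k}+\eta]$ all begin no later than $s_{I_k}$, and their sets $K_I$ determine $I_k$ and $y^k$. So $\pi_\eps(s)$ does not depend on the taxes after time $s$.

\begin{theorem}\label{upper}
Suppose that {\rm(A)} holds.

{\rm(i)} For every $\eps>0$ we have $L(\eps)\le\frac\ell2\sqrt{R/(\mu\eps)}$.

{\rm(ii)} The algorithm produces a Lipschitz path of $\eps$-equilibria of length at most $\bar L(\eps)$, where $\bar L$ is nonincreasing and
$$\int_0^\infty\frac{\bar L(\eps)}{\sqrt\eps}\,d\eps\le C\big(n\ln(n+1)\big)^{3/4}\ell\sqrt{R/\mu}$$
with an absolute constant $C$. In particular, \eqref{main} holds, and $L(\eps)=o(\eps^{-1/2})$ as $\eps\to0$.
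\end{theorem}

{\bf Proof.} (i) Apply Lemma \ref{prox} to the path $Q(v(s),p^0,R/\eps)$.

(ii) {\it Step 1}. We bound the imbalance. If $s$ lies in $I_k$, or at most $\eta$ to its right, then $0\le s-s_{I_k'}\le3|I_k|$. Since $y^k\in K_{I'_k}$, Lemma \ref{root} gives $\rho_{v(s)}(y^k)\le5|I_k|$, that is, $\psi_{v(s)}(y^k)\le b_k$. By the convexity of $\psi_{v(s)}$, we get $\psi_{v(s)}(y(s))\le b(s)$ for every $s$. With $\sigma(s)=b(s)/\eps^2$, Lemma \ref{prox}(i) yields
\begin{equation}\label{feas}
r_{v(s)}(\pi_\eps(s))\le\frac{\|\pi_\eps(s)-y(s)\|}{\sigma(s)}\le\eps.
\end{equation}

{\it Step 2}. We bound the length. By Lemma \ref{prox}(ii) and \eqref{feas}, the path $\pi_\eps$ is Lipschitz, and its length is at most
$$\sum_k\|y^k-y^{k-1}\|+\frac1\eps\sum_k|b_k-b_{k-1}|+\frac1{2\eps\sqrt\mu}\int_0^\ell\sqrt{b(s)}\,ds.$$
We have $\sum_k|b_k-b_{k-1}|\le2\sum_kb_k$ and $\int_0^\ell\sqrt b\le\sum_k(|I_k|+\eta)\sqrt{b_k}$. So the last two terms add up to at most $29\sum_k|I_k|^2/(\mu\eps)$. Put
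$$m_I(\eps):=\min\Big\{a_I,\frac{|I|^2}{\mu\eps}\Big\}.$$
If $|I_k|>\eta$, then $|I_k|^2/(\mu\eps)=m_{I_k}(\eps)$. The intervals with $|I_k|=\eta$ together contribute at most $\ell\eta/(\mu\eps)\le m_{[0,\ell]}(\eps)$ to the sum.

For the first term, consider the tree of dyadic intervals that strictly contain some $I_k$, and walk in it from $I_1'$ to $I_2'$, then to $I_3'$, and so on. An edge joining $I$ to $I'$ is used at most twice, because the indices $k$ with $I_k\subset I$ are consecutive. Such an $I$ is not stopped, so $a_I=m_I(\eps)$. Thus the first term is at most twice the sum of $m_I(\eps)$ over these $I$. They are distinct from $[0,\ell]$ and from the $I_k$. Altogether, the length of $\pi_\eps$ is at most
$$\bar L(\eps):=29\sum_{I\ \mathrm{dyadic}}m_I(\eps).$$

{\it Step 3}. The numbers $a_I$ do not depend on $\eps$, and $\int_0^\infty\min\{a,\beta/\eps\}\eps^{-1/2}d\eps=4\sqrt{a\beta}$. Hence
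$$\int_0^\infty\frac{\bar L(\eps)}{\sqrt\eps}\,d\eps=\frac{116}{\sqrt\mu}\sum_I|I|\sqrt{a_I}=\frac{116}{\sqrt\mu}\int_0^\ell\sum_{I\ni s}\sqrt{a_I}\,ds.$$
For almost every $s$, the intervals containing $s$ form a single chain. By Lemma \ref{chase}, the inner sum is then at most $\big(1+222(n\ln(n+1))^{3/4}\big)\sqrt R$. This proves the integral bound. Finally, $2\sqrt\eps\,L(\eps)\le\int_0^\eps L(\tau)\tau^{-1/2}d\tau\to0$. \hfill$\Box$

\begin{remark}\rm
The algorithm uses the sublevel sets of $\Phi_v$, exact Gaussian means and a limit over scales. It serves to bound the movement of prices, and we make no claim about its running time.
\end{remark}

\section{Sharpness results}

We now show that no condition stronger than the integral test restricts the growth of $L$. The lower bounds apply to all price paths, including those chosen with knowledge of future taxes.

\begin{theorem}\label{test}
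For a nonincreasing function $\varphi:(0,1]\to[0,\infty)$, the following are equivalent.

{\rm(i)} $\int_0^1\varphi(\eps)\eps^{-1/2}d\eps<\infty$.

{\rm(ii)} For some model and some tax path satisfying {\rm(A)}, we have $L(\eps)\ge\varphi(\eps)$ for all small $\eps$.

{\rm(iii)} Statement {\rm(ii)} holds with three commodities, a single varying tax, and a unique equilibrium at every point of the path.
\end{theorem}

{\bf Proof.} Clearly (iii) implies (ii), and (ii) implies (i) by Theorem \ref{upper}. Assume (i), and put $\varphi_k=\varphi(4^{-k-1})$. The part of the integral over $[4^{-k-2},4^{-k-1}]$ is at least $2^{-k-1}\varphi_k$, so $\sum_k2^{-k}\varphi_k<\infty$. We can therefore choose $\alpha_k\in[2^{-k},1]$ tending to zero so slowly that $\sum_k2^{-k}\varphi_k/\alpha_k<\infty$. Put $j_k=\lceil\varphi_k/\alpha_k\rceil$.

We build a function $g$ from blocks. Block $k$ has $2j_k+1$ plateaus of length $14\cdot2^{-k}$, at heights $1,1+\alpha_k,1,\dots,1$, joined by affine pieces of length $2^{-k}$. The lengths of the blocks are summable. Hence, for some $k_0\ge3$, the blocks with $k\ge k_0$ fit one after another in $[0,1]$. Put $g=1$ elsewhere. Since $\alpha_k\to0$, the function $g:[0,1]\to[1,2]$ is continuous.

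Take the model of Theorem \ref{univ} for $\Gamma(w)=\{g(w)\}$ and the path $v(s)=(0,s,0)$, $s\in[0,1]$. The equilibrium is unique along this path, and (A) holds. Let $4^{-k-1}<\eps\le4^{-k}$ with $k\ge k_0$. Then $7\sqrt{\Delta\eps}\le7\cdot2^{-k}$. By Theorem \ref{univ}(ii), at the midpoint of a plateau of block $k$, the last coordinate of any $\eps$-equilibrium is within $2\eps$ of the height of that plateau. Since $4\eps\le\alpha_k/2$,
$$L(\eps)\ge2j_k(\alpha_k-4\eps)\ge j_k\alpha_k\ge\varphi_k\ge\varphi(\eps).\eqno\Box$$

It remains to examine the constants. Part (ii) below adapts the cube example of \cite{FL} by giving each coordinate its own scale of taxes.

\begin{theorem}\label{const}
{\rm(i)} The factor $\frac12$ in Theorem \ref{upper}{\rm(i)} cannot be reduced, even for $n=2$ and a linear utility.

{\rm(ii)} For every $n\ge3$ there are a model and a tax path satisfying {\rm(A)} with
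$$\int_0^\infty\frac{L(\eps)}{\sqrt\eps}\,d\eps\ge\frac{(n-2)^{3/4}}{256}\,\ell\sqrt{R/\mu}.$$
\end{theorem}

{\bf Proof.} (i) Fix $0<\beta<1$, and put $l=(\beta,\sqrt{1-\beta^2})$ and $l^\perp=(\sqrt{1-\beta^2},-\beta)$. Take $u(x)=\langle l,x\rangle$ and $t(x)=\frac12\|x\|^2$. Let $p^0$ be a large multiple of $l$, let $P=\{p^0_1\}\times[p_2^0-1,p_2^0+1]$, and let the taxes be $v=\tau l^\perp$ with $|\tau|\le2\beta$. Thus $\mu=R=1$ and $\ell=4\beta$.

For $p\in P$, the objective of the second sector is minimized on $\{u\ge M\}$ at $Ml-\langle l^\perp,p+v\rangle l^\perp$. For large $M$ these points form a compact set $Z\subset(0,\infty)^2$. Apply Lemma \ref{supply} with $x^s_2=Ml_2$. The second coordinate of $F_v(p)$ is then $\beta^2(p_2-p_2^0)-\beta\tau$. If $\eps<\beta^2$, every $\eps$-equilibrium at $\tau=\pm2\beta$ has $p_2=p_2^0\pm1$. Hence $L(\eps)\ge2$. The upper bound equals $2\beta/\sqrt\eps$, which tends to $2$ as $\eps\uparrow\beta^2$.

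(ii) {\it Step 1}. Put $m=n-2$ and $T=16m$. The \emph{cells} of level $i$ are the intervals $(jT^{-i},(j+1)T^{-i})\subset[0,1]$ with $j$ an integer. For $1\le i\le m$, let $\Gamma_i$ equal $\{1\}$ and $\{2\}$ alternately on these cells, and $[1,2]$ at their endpoints. Apply Theorem \ref{univ} to $\Gamma=\Gamma_1\times\dots\times\Gamma_m$, and take $v(s)=(0,s,0)$ and $p^0=\one$. Then $\ell=\mu=1$ and $\Delta=\sqrt m$, and (A) holds with $R=\sqrt m$.

{\it Step 2}. Fix $1\le i\le m$ and $\eps\le\eps_i:=T^{-2i}/1024$. Let $w$ be the midpoint of a cell $J$ of level $i$ lying in the middle half of a cell $J'$ of level $i-1$. We claim that, for any $\eps$-equilibrium $p$ at $v(w)$, the $i$-th coordinate of $p_2$ is within $2\eps$ of the value of $\Gamma_i$ on $J$.

Take $\xi,\zeta,\bar\omega$ from Theorem \ref{univ}(ii), and let $(\omega,y)\in\mathcal A(\xi,\zeta)$. Both $|\omega-w|$ and $|\xi-w|=|\bar\omega-w|$ are at most $7\sqrt{\Delta\eps}\le T^{1-i}/8$. So $J'$ contains $\omega$ and the interval $[\xi-T^{-i-1},\xi+T^{-i-1}]$. If $i<m$, this interval is a full period of $\Gamma_{i+1}\times\dots\times\Gamma_m$, over which every point of $\{1,2\}^{m-i}$ occurs. Hence there is $(\omega',y')\in G$ with $|\omega'-\xi|\le T^{-i-1}$ and $y'_j\zeta_j\le y_j\zeta_j$ for all $j>i$. For $i=m$ we simply take $\omega'=\xi$. Since $\omega,\omega'\in J'$, we also have $y'_j=y_j$ for $j<i$. The minimality of $(\omega,y)$ now gives
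$$|\omega-\xi|^2\le T^{-2i-2}+16\eps\le T^{-2i}/16.$$
This holds throughout $\mathcal A(\xi,\zeta)$, so $|w-\xi|=\frac12|\bar\omega-\xi|\le T^{-i}/8$. Therefore $|\omega-w|<T^{-i}/2$, that is, $\omega\in J$. The claim follows from $p_2=\bar y-2\zeta$.

{\it Step 3}. The middle half of each of the $T^{i-1}$ cells $J'$ contains $T/2-1\ge T/4$ pairs of adjacent cells of level $i$. By Step 2, the price moves by at least $1-4\eps\ge\frac12$ between the midpoints of such a pair. Thus $L(\eps)\ge T^i/8$ for $\eps\le\eps_i$, and
$$\int_{\eps_{i+1}}^{\eps_i}\frac{L(\eps)}{\sqrt\eps}\,d\eps\ge\frac{T^i}8\cdot\frac{2T^{-i}}{32}\Big(1-\frac1T\Big)\ge\frac1{256}.$$
Summing over $i=1,\dots,m$ gives $m/256=m^{3/4}\sqrt R/256$. \hfill$\Box$

\medskip
{\bf Concluding remark.} Selecting the nearest equilibrium makes the price unique, but no selection makes it stable under tax changes in every model of this class. Once an imbalance $\eps$ is allowed, the possible growth of the price movement is determined by the convergence of $\int_0L(\eps)\eps^{-1/2}d\eps$. The best constant in \eqref{main} lies between constant multiples of $n^{3/4}$ and $(n\ln(n+1))^{3/4}$. We have not determined whether the logarithm is needed.

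\end{document}
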